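\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Prob}{\mathbf{Prob}}

\title{Heavy-ball Algorithms Can Escape All Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomly initialized heavy-ball algorithms avoid strict saddle points, but a degenerate saddle can attract them with positive probability. We show that momentum can escape every saddle, however degenerate. We give an explicit deterministic parameter schedule that depends only on the dimension. Its momentum tends to $1$, and its stepsize is changed along one direction at a time by a factor that also tends to $1$. For every coercive function with a Lipschitz gradient and almost every initial state, the iterates approach a connected component of a sublevel set on which the function is constant. If the function is semi-algebraic or analytic, or has isolated critical points, all accumulation points are therefore local minimizers. No condition on the Hessian is needed, and the initialization is the only source of randomness. For a randomized version with constant parameters we also determine which minimizer is found. In the limit of small friction, whenever a well splits at a level $c$, the algorithm enters the part $W$ with probability proportional to $\int_W(c-f)^{N/2}$.
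\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}
\textrm{minimize}_{x\in\R^N}\ f(x),
\end{equation}
where $f$ is nonconvex and has an $L$-Lipschitz gradient. By a \emph{saddle point} we mean any critical point that is not a local minimizer. Our question is whether a momentum iteration with prescribed parameters can avoid all such points from a random start.

\subsection{Heavy-ball Algorithms}
Polyak's Heavy-Ball Gradient Descent (HBGD) \cite{polyak} is
\begin{equation}\label{hb}
x^{k+1}=x^k-\gamma\nabla f(x^k)+\beta(x^k-x^{k-1}).
\end{equation}
We write it with a velocity, and let a symmetric matrix $0\preceq D\preceq\I$ adjust the stepsize:
\begin{equation}\label{alg}
u^k=v^k-\sqrt\gamma\,D\nabla f(x^k),\qquad x^{k+1}=x^k+\sqrt\gamma\,Du^k,\qquad v^{k+1}=\beta u^k .
\end{equation}
While the parameters stay constant, this is \eqref{hb} with stepsize $\gamma D^2$. In particular, $D=\I$ gives HBGD. Our matrices are $\I$ and small rank-one perturbations of $\I$. Nothing is added to the gradient, and every critical point with zero velocity remains a fixed point.

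\subsection{Escaping Saddle Points and Poor Local Minima}
A saddle is \emph{strict} if the Hessian there has a negative eigenvalue. Lee et al.\ \cite{lee16,lee19} proved that gradient descent and related methods avoid strict saddles from almost every starting point. O'Neill and Wright \cite{oneill} and Sun et al.\ \cite{sun} proved this for HBGD. Other momentum methods are treated in \cite{josz,dixit}.

The conclusion one really wants is the one stated in \cite[Theorem 1]{sun}: if $f$ is coercive, and is semi-algebraic or has isolated critical points, then the limit is almost surely a local minimizer. The proof given there excludes only strict saddles, and the conclusion fails for a function equal to $x^3/3$ near the origin (Proposition \ref{prop}). Degenerate saddles are a real obstacle. Anandkumar and Ge \cite{ag} escape those of third order by using third derivatives, and show that the fourth-order problem is NP-hard. Inertial dynamics with vanishing friction were studied by Cabot, Engler and Gadat \cite{ceg}, whose results on convergence to local minimizers of nonconvex functions are one-dimensional.

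Stronger guarantees are available when noise is added, as in simulated annealing \cite{gm}. Noise also overcomes the shallow local minima of a function that is uniformly close to a benign one \cite{belloni,jin}. Kong and Tao \cite{kong} found a related effect for gradient descent with large steps on multiscale functions. We know of no published result by which a noiseless gradient or momentum iteration with prescribed parameters avoids all saddles of a general smooth function.

Which well a weakly damped particle falls into is a classical question of mechanics. With one degree of freedom, the capture probabilities are proportional to areas in phase space. This goes back to Arnold \cite{arnold}; see \cite{neishtadt,brin} for proofs. In higher dimensions one needs ergodicity on energy surfaces, which Hamiltonian systems often lack. Freidlin and Weber \cite{fw} developed the corresponding averaging theory for diffusions that conserve the energy.

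\subsection{Difficulty in Analyzing Degenerate Saddles}
The stable manifold theorem gives no information at a saddle whose Hessian is positive semidefinite. A natural remedy is to lower the friction, so that the ball has time to find a way down before its energy is spent. This is not enough: conservation of angular momentum can keep the ball away from every descent direction (Proposition \ref{prop}).

We must therefore break such conservation laws without feeding in energy. Changing $D$ does this, because the frictionless motion preserves the same energy and the same volume for every $D$. Random compositions of conservative flows have been used in this way for fluid models \cite{amm}. Two further problems arise here. One fixed deterministic sequence of matrices must work for all functions $f$. Also, the estimates must survive as the energy approaches a critical level, where the sublevel sets have arbitrarily thin necks.

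\subsection{Contribution}
Theorem \ref{main} gives one deterministic schedule that escapes all saddles under either hypothesis of \cite{sun}, and it has a version for every coercive function with a Lipschitz gradient. Theorem \ref{diag} shows that coordinatewise stepsizes suffice for analytic functions. Theorem \ref{volume} gives, in every dimension, the limiting probability of each set of local minimizers when the matrices are drawn at random. Like the almost sure results above, these theorems are asymptotic. The schedule is very slow, and we claim no complexity bound.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. A \emph{state} is a pair $w=(x,v)$, and its \emph{energy} is $H(w)=f(x)+|v|^2/2$. We put $\|\psi\|_{1,1}=\sup|\psi|+\sup|\nabla\psi|+\operatorname{Lip}(\nabla\psi)$. The following is assumed throughout.

\begin{assumption}\label{ass}
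The function $f$ is coercive and differentiable, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{definition}[Floor]
A floor is a connected component of a sublevel set $\{f\le c\}$ on which $f\equiv c$.
\end{definition}

Thus every path from a floor to a lower point must first go up.

\begin{definition}[Tame]
The function $f$ is tame if, for each $E$, its critical points in $\{f\le E\}$ form finitely many connected sets, on each of which $f$ is constant.
\end{definition}

Semi-algebraic functions, real analytic functions and functions with isolated critical points are tame. A minimizer of $f$ over a component of $\{f\le c\}$ is a critical point, so for tame $f$ this set has finitely many components. Each floor $B$ then has a neighborhood in which $f>c$ outside $B$. Hence \emph{a floor of a tame function consists of local minimizers}. If the critical points are isolated, it is a single strict local minimizer.

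Let $F_D$ be one step of \eqref{alg}, with $0<\beta<1$. It consists of two shears and a scaling of $v$. So it is a homeomorphism of $\R^{2N}$ that multiplies all volumes by $\beta^N$. This sharpens the nonsingularity used in \cite{sun}. The next lemma is a form of the usual energy inequality.

\begin{lemma}\label{energy}
Let $\gamma L\le1-\beta$ and $(x',v')=F_D(x,v)$. Then $f\le H(x,v)$ on the segment $[x,x']$, and
\[
H(x',v')\le H(x,v)-\tfrac{1-\beta}{2}|v'|^2-\tfrac\gamma2|D\nabla f(x)|^2 .
\]
\end{lemma}

For a symmetric matrix $S$, define the vector field
\[
X_S(x,v)=(Sv,\,-S\nabla f(x)),
\]
which acts on functions as a derivative. It is linear in $S$, and $X_SH=0$. If $1-\beta\le\sqrt\gamma\le1$, Taylor's formula gives, on bounded sets,
\begin{equation}\label{step}
F_D(w)=w+\sqrt\gamma\,X_D(w)+O(\gamma+1-\beta),\qquad H(F_Dw)=H(w)-(1-\beta)|v|^2+O(\gamma).
\end{equation}

An \emph{epoch} is a run of $M$ steps with the same parameters. Its map is $\Phi_D=F_D^M$, its duration is $\tau=M\sqrt\gamma$, and its friction is $\sigma=M(1-\beta)$. If $\tau$ is small and $\sigma\le\tau^2$, the state moves by $O(\tau)$ during an epoch. Summing \eqref{step} then gives, on bounded sets,
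\begin{equation}\label{epoch}
\Phi_D^{\pm1}(w)=w\pm\tau X_D(w)+O(\tau^2),\qquad H(\Phi_D^{-1}w)=H(w)+\sigma|v|^2+O(M\gamma+\sigma\tau).
\end{equation}

Finally, let $e_1,\dots,e_N$ be the standard basis, and set
\[
\mathcal A=\{e_i\}_i\cup\{(e_i+e_j)/\sqrt2\}_{i<j},\qquad
\mathcal D_\varepsilon=\{\I\}\cup\{\I-\varepsilon aa^\top:a\in\mathcal A\},\qquad q=\#\mathcal A+1 .
\]
The matrices $aa^\top$, $a\in\mathcal A$, span the symmetric matrices. We regard $\mathcal D_\varepsilon$ as an alphabet with $q$ letters.

\section{Main Results}
\textbf{The schedule.} The algorithm runs in stages $n=3,4,\dots$. In stage $n$, write all $q^n$ words of length $n$ over $\mathcal D_{\varepsilon_n}$ one after another, as in Champernowne's normal number \cite{champ}. Run one epoch for each letter, with
\begin{equation}\label{schedule}
\varepsilon_n=\frac1{\log n},\qquad M_n=q^{2n},\qquad\gamma_n=\frac1{n^{1/2}q^{4n}},\qquad 1-\beta_n=\frac1{n^2q^{3n}\log n}.
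\end{equation}
The stage has $nq^n$ epochs, each of duration $\tau_n=n^{-1/4}$, and its total friction is $nq^n\sigma_n=1/(n\log n)$. At iteration $k$ we have $\gamma=k^{-4/3+o(1)}$, $1-\beta\asymp1/(k\log k\log\log k)$ and $D=\I+o(1)$. The schedule uses no information about $f$, not even $L$.

\begin{theorem}\label{main}
Let $f$ satisfy Assumption \ref{ass}, and run \eqref{alg} with the schedule \eqref{schedule}. For Lebesgue almost every $(x^0,v^0)$, we have $v^k\to0$, and there is a floor $B$ with $\dist(x^k,B)\to0$. In particular, for almost every initial state:
\begin{enumerate}
\item if $f$ is semi-algebraic or real analytic, every accumulation point of $(x^k)$ is a local minimizer;
\item if the critical points of $f$ are isolated, $(x^k)$ converges to a strict local minimizer.
\end{enumerate}
\end{theorem}

When $B$ is a continuum of minimizers, we do not claim convergence to one of its points.

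Two lemmas drive the proof. The first says that the distribution of the state over a stage is almost invariant under all the fields $X_S$. The reason is that volume contracts so slowly that the state can carry almost no information about the current letter. The argument is in the spirit of Furstenberg's entropy \cite{furst} and Tao's entropy decrement \cite{tao}.

\begin{lemma}\label{invariant}
Choose $n_0\ge3$ with $\gamma_nL\le1-\beta_n$ for all $n\ge n_0$, and let $E_0>\min f$. Suppose the state at the start of stage $n_0$ is uniform on $\Omega=\{H\le E_0\}$. For $n\ge n_0$, let $\mu_n$ be the average of the laws of the state at the starts of the epochs of stage $n$. Then $\mu_n$ is supported in $\Omega$ and has density at most $C\log^Nn$. Moreover,
\begin{equation}\label{inv}
\Big|\int X_S\psi\,d\mu_n\Big|\le Cn^{-1/5}\,\|S\|\,\|\psi\|_{1,1}
\end{equation}
for all $\psi$ and all $S\in\operatorname{span}\{aa^\top:a\in\mathcal A\}$. The constant $C$ does not depend on $n$, $S$ or $\psi$.
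\end{lemma}

The second lemma turns this invariance into freedom to move in any direction at fixed energy. Its matrix is the mixed Maxwell stress tensor of a constant field and a Coulomb field. It does not involve $f$, which is why degeneracy does no harm.

\begin{lemma}\label{identity}
For $\xi\in\R^N$ and $v\ne0$, let
\[
T(v)=|v|^{-N}\big(\xi v^\top+v\xi^\top-\langle\xi,v\rangle\I\big),\qquad S_{ij}=\tfrac12(e_ie_j^\top+e_je_i^\top).
\]
If $\chi(x,t)$ is smooth and compactly supported in $\{(x,t):f(x)<t\}$, then
\[
\sum_{i,j}X_{S_{ij}}\big[T_{ij}(v)\,\chi(x,H)\big]=|v|^{2-N}\langle\xi,(\nabla_x\chi)(x,H)\rangle .
\]
\end{lemma}

For analytic functions, commutators can replace the off-diagonal letters.

\begin{theorem}\label{diag}
If $f$ is also real analytic, Theorem \ref{main} holds with $\mathcal A=\{e_1,\dots,e_N\}$ and $q=N+1$.
\end{theorem}

Neither the vanishing friction nor the change of $D$ can be removed from the schedule.

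\begin{proposition}\label{prop}
In each of the following cases, a nonempty open set of initial states converges to the saddle point $0$.
\begin{enumerate}
\item $N=1$ and $f(x)=x^3/3$ near $0$. The parameters $\gamma>0$, $\beta\in(0,1)$ and $\varepsilon\in[0,1)$ are constant, and the letters are arbitrary. This includes HBGD.
\item $x=(y,z)\in\R^2\times\R$ and $f(x)=|y|^4+8|y|^2z^2-z^4$ for $|x|\le3$. The schedule is \eqref{schedule}, with every letter replaced by $\I$.
\end{enumerate}
\end{proposition}

We next ask which floor is reached. Let $f$ be tame. A \emph{well} at level $E$ is a connected component $W$ of $\{f<E\}$. Let $c=c(W)<E$ be the largest critical value of $f$ in $W$. For $c<t\le E$ the set $W\cap\{f<t\}$ is connected, because the gradient flow pushes any path in $W$ below level $t$.

If $W\cap\{f<c\}$ is empty, call $W$ \emph{terminal}. Then $W\cap\{f=c\}$ is a nested intersection of compact connected sets, and it is a floor. Otherwise, the finitely many components $W_1,\dots,W_m$ of $W\cap\{f<c\}$ are the \emph{children} of $W$. They are wells at level $c$.

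Fix a floor $B$. For terminal $W$, set $\pi_B(W)=1$ if $B\subset W$, and $\pi_B(W)=0$ otherwise. For other wells, set
\begin{equation}\label{rule}
\pi_B(W)=\frac{\sum_iV_i\,\pi_B(W_i)}{\sum_iV_i},\qquad V_i=\int_{W_i}(c-f(x))^{N/2}\,dx .
\end{equation}
The recursion is finite by tameness. It describes a random descent that picks each child with probability proportional to $V_i$, so $\sum_B\pi_B(W)=1$.

\begin{theorem}\label{volume}
Let $f$ be tame and fix $\varepsilon\in(0,1)$. Run \eqref{alg} with constant $\gamma,\beta,M$, drawing the letter of each epoch independently and uniformly from $\mathcal D_\varepsilon$. Let $w^0$ have a fixed density that depends only on $x$ and $|v|$. Let $W^0$ be the well at level $H(w^0)$ containing $x^0$. If
\begin{equation}\label{regime}
\frac\gamma{1-\beta}\to0,\qquad\frac{1-\beta}{M\gamma}\to0,\qquad M^2\gamma\to0,
\end{equation}
then, for every floor $B$,
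\[
\Prob\big(\dist(x^k,B)\to0\big)\longrightarrow\mathbb E\,\pi_B(W^0).
\]
\end{theorem}

For example, \eqref{regime} holds as $\gamma\to0$ with $1-\beta=\gamma^{5/6}$ and $M=\lceil\gamma^{-1/3}\rceil$. The limit does not depend on $\varepsilon$, and degenerate critical points are allowed. For $N=1$, rule \eqref{rule} is the classical area formula. A quadratic well with depth $\Delta$ and Hessian $Q$ has weight proportional to $\Delta^N/\sqrt{\det Q}$, so the rule favors deep and wide wells. It also makes shallow minima exponentially unlikely in the dimension, whatever their number or steepness.

\begin{corollary}\label{rugged}
In Theorem \ref{volume}, suppose that $g\le f\le g+\delta$ for a convex function $g$ and some $\delta>0$, and that $|v^0|^2>2\delta$ almost surely. Then for every $t>0$, in the limit \eqref{regime},
\[
\limsup\ \Prob\Big(\lim_kf(x^k)>\min f+t\Big)\le4\,(64\delta/t)^{N/2}.
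\]
\end{corollary}

\section{Proofs}
Constants $C$ may depend on $f$, $N$ and the energy bound $E_0$, but not on the stage $n$.

\subsection{Proof of Lemma \ref{energy}}
Let $u=v-\sqrt\gamma D\nabla f(x)$. For $s\in[0,1]$, smoothness and $\|D\|\le1$ give
\begin{align*}
f(x+s\sqrt\gamma Du)&\le f(x)+s\big(\langle v-u,u\rangle+\tfrac{\gamma L}2|u|^2\big)\\
&\le f(x)+\tfrac s2\big(|v|^2-|v-u|^2-\beta|u|^2\big).
\end{align*}
This is at most $H(x,v)$. Now take $s=1$, add $|v'|^2/2=\beta^2|u|^2/2$, and use $\beta(1-\beta)|u|^2\ge(1-\beta)|v'|^2$. \qed

\subsection{Proof of Lemma \ref{invariant}}
The state stays in $\Omega$ by Lemma \ref{energy}. At every step up to the end of stage $n$, its density is at most $A_n/|\Omega|$, where
\[
A_n=\prod_{m=n_0}^n\beta_m^{-Nmq^mM_m}\le C\exp\Big(N\sum_{m=n_0}^n\frac1{m\log m}\Big)\le C\log^Nn .
\]
This proves the density bound.

For the analysis only, choose one of the $q^n$ words of stage $n$ uniformly and independently of the initial state. Its letters $D_0,\dots,D_{n-1}$ are independent and uniform. Let $Z_0$ be the state when the algorithm begins this word, and let $Z_{j+1}=\Phi_{D_j}(Z_j)$. Then $\mu_n=\frac1n\sum_{j<n}\law(Z_j)$.

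Write $\Ent$ for differential entropy and $I$ for mutual information. Given the word, $Z_j$ is the state at a fixed step. Hence its entropy, conditioned on any set of the letters or on none, lies between $\log|\Omega|-\log A_n$ and $\log|\Omega|$. Since $Z_j$ is a function of $Z_0,D_0,\dots,D_{j-1}$ and the letters are independent, the chain rule gives
\[
\sum_{j<n}I(D_j;Z_j)\le\sum_{j<n}I(D_j;Z_0\mid D_0,\dots,D_{j-1})=I(D_0,\dots,D_{n-1};Z_0)\le\log A_n .
\]
Every $\Phi_D$ multiplies volumes by $\beta_n^{NM_n}$, so $\Ent(Z_{j+1}\mid D_j)=\Ent(Z_j\mid D_j)+NM_n\log\beta_n$. Therefore
\[
\sum_{j<n}I(D_j;Z_{j+1})=\sum_{j<n}I(D_j;Z_j)+\Ent(Z_n)-\Ent(Z_0)-nNM_n\log\beta_n\le3\log A_n .
\]

Fix a letter $D$. By Pinsker's inequality and the Cauchy--Schwarz inequality, for $i=0,1$,
\[
\frac1n\sum_{j<n}\big\|\law(Z_{j+i}\mid D_j=D)-\law(Z_{j+i})\big\|_1\le\sqrt{\frac{6q\log A_n}n}.
\]
The map $\Phi_D$ sends $\law(Z_j\mid D_j=D)$ to $\law(Z_{j+1}\mid D_j=D)$. Also, the averages over $j<n$ of $\law(Z_j)$ and of $\law(Z_{j+1})$ differ by at most $2/n$. It follows that
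\[
\|(\Phi_D)_*\mu_n-\mu_n\|_1\le C\sqrt{(\log n)/n}.
\]
By \eqref{epoch}, $\psi\circ\Phi_D-\psi=\tau_nX_D\psi+O(\tau_n^2\|\psi\|_{1,1})$ on $\Omega$. Since $\tau_n=n^{-1/4}$, we obtain
\[
\Big|\int X_D\psi\,d\mu_n\Big|\le Cn^{-1/4}\sqrt{\log n}\,\|\psi\|_{1,1}.
\]
Each $aa^\top$ is $\log n$ times a difference of two letters. Linearity in $S$ gives \eqref{inv}. \qed

\subsection{Proof of Lemma \ref{identity}}
Since $X_{S_{ij}}H=0$ and $T$ is symmetric, the left side equals
\[
\langle T(v)v,\nabla_x\chi\rangle-\chi\sum_j\partial_jf\sum_i\partial_{v_i}T_{ij}.
\]
Directly, $T(v)v=|v|^{2-N}\xi$. On $v\ne0$, the field $P(v)=|v|^{-N}v$ has zero divergence and a symmetric Jacobian. As $T_{ij}=\xi_iP_j+P_i\xi_j-\langle\xi,P\rangle\delta_{ij}$, we get
\[
\sum_i\partial_{v_i}T_{ij}=\xi_j\operatorname{div}P+\sum_i\xi_i(\partial_{v_i}P_j-\partial_{v_j}P_i)=0 .
\]
This proves the identity. \qed

\subsection{Proof of Theorem \ref{main}}
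Since $\gamma_n/(1-\beta_n)\to0$, an index $n_0$ as in Lemma \ref{invariant} exists. The finitely many earlier steps and their inverses preserve null sets, and $E_0$ is arbitrary. So we may work in the setting of that lemma.

\textbf{Part 1: depth.} For $E\ge f(x)$, let $K(x,E)$ be the component of $\{f\le E\}$ containing $x$, and define
\[
d(x,E)=E-\min_{K(x,E)}f,\qquad d(w)=d(x,H(w)).
\]
The function $d(x,E)$ is nondecreasing in $E$. It is upper semicontinuous, because Hausdorff limits of compact connected sets are connected.

By Lemma \ref{energy}, the compact connected sets $K_k=K(x^k,H(w^k))$ are nested, and $d(w^k)$ is nonincreasing. Suppose $d(w^k)\to0$. Then $v^k\to0$, since $|v|^2/2\le d(w)$. The set $B=\bigcap_kK_k$ is a component of $\{f\le c\}$, where $c=\lim H(w^k)$, and $f\equiv c$ on $B$. So $B$ is a floor, and $\dist(x^k,B)\to0$.

By monotonicity, $\Prob(\lim_kd(w^k)\ge\kappa)\le\mu_n(d\ge\kappa)$ for every $n$. It therefore suffices to prove, for each fixed $\kappa>0$, that
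\begin{equation}\label{goal}
\liminf_n\mu_n(d\ge\kappa)=0 .
\end{equation}
From now on, constants may depend on $\kappa$, and $n$ is large.

\textbf{Part 2: the state spreads over its component.} Let $G\ge1$ bound $|\nabla f|$ on the unit neighborhood of $\{f\le E_0+1\}$. Put $\lambda=2(G+1)$ and $\eta=n^{-1/(30N+30)}$. Let $\phi$ be a smooth probability density supported in the unit ball of $\R^{N+1}$, and let $\phi_\eta=\eta^{-N-1}\phi(\cdot/\eta)$. For $t\le E_0+1$ and $f(y)\le t-\lambda\eta$, define
\[
\Gamma(y,t)=\int|v|^{2-N}\phi_\eta(x-y,H-t)\,d\mu_n .
\]
On the support of the integrand, $H-f(x)$ differs from $t-f(y)$ by at most $(G+1)\eta\le(t-f(y))/2$. Hence, on that support,
\begin{equation}\label{speed}
\eta\le t-f(y)\le|v|^2\le3(t-f(y)).
\end{equation}
Apply Lemma \ref{identity} with $|\xi|=1$ and $\chi=\phi_\eta(\cdot-y,\cdot-t)$. By \eqref{speed}, $\|T_{ij}(v)\chi(x,H)\|_{1,1}\le C\eta^{-2N-4}$. So \eqref{inv} gives
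\begin{equation}\label{grad}
|\nabla_y\Gamma(y,t)|\le Cn^{-1/5}\eta^{-2N-4}.
\end{equation}

Let $y,y'$ lie in one component of $\{f\le t-2\lambda\eta\}$. In a grid of closed cubes of diameter $\eta$, at most $C\eta^{-N}$ cubes meet this component. Their union is connected and lies in $\{f<t-\lambda\eta\}$. It contains a polygonal path from $y$ to $y'$ of length at most $C\eta^{1-N}$. Thus
\begin{equation}\label{flat}
|\Gamma(y,t)-\Gamma(y',t)|\le Cn^{-1/5}\eta^{-3N-3}=Cn^{-1/10}.
\end{equation}

\textbf{Part 3: depth forces speed.} Let $E_\kappa(x)=\inf\{E\ge f(x):d(x,E)\ge\kappa\}$. Call a state in $\Omega$ \emph{deep} if $H\ge E_\kappa(x)+4\lambda\eta$. If $d(w)\ge\kappa$ but $w$ is not deep, then $|v|^2/2$ lies in an interval of length $4\lambda\eta$ determined by $x$. Such states have volume at most $C\sqrt\eta$. By the density bound, their $\mu_n$-measure tends to zero.

Let $w$ be deep, and let $(y,t)$ be within distance $\eta$ of $(x,H)$. The set $K(x,H-3\lambda\eta)$ contains a point $z$ with $f(z)\le H-\kappa$. On the ball about $z$ of radius $\min\{1,\kappa/(4G)\}$ we have $f\le t-\kappa/2$. This ball, the set $K(x,H-3\lambda\eta)$ and the segment $[x,y]$ all lie in one component of $\{f\le t-2\lambda\eta\}$. Average \eqref{flat} over $y'$ in the ball and use \eqref{speed}. This gives
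\begin{equation}\label{compare}
\begin{split}
\Gamma(y,t)&\le C\int_{\{f\le t-\kappa/2\}}\Gamma(y',t)\,dy'+Cn^{-1/10}\\
&\le\frac C\eta\,\mu_n\big(|H-t|\le\eta,\ |v|^2\ge\kappa/2\big)+Cn^{-1/10}.
\end{split}
\end{equation}

Define
\[
\Sigma(t)=\mathbf 1_{\{t\le E_0+1\}}\int_{\{f<t\}}(t-f(y))^{N/2-1}dy,\qquad
\Sigma_\eta(E)=\frac1\eta\int_{E-\eta}^{E+\eta}\Sigma(t)\,dt .
\]
The function $\Sigma$ has compact support. It is bounded for $N\ge2$, and it lies in $L^{3/2}$ for $N=1$ by Minkowski's integral inequality.

Let $\mathcal Y$ be the set of pairs $(y,t)$ within distance $\eta$ of $(x,H)$ for some deep state. Since $\phi_\eta$ has integral one, \eqref{speed} gives
\[
\mu_n(\textrm{deep})\le C\iint_{\mathcal Y}(t-f(y))^{N/2-1}\,\Gamma(y,t)\,dy\,dt .
\]
Insert \eqref{compare}, whose right side does not depend on $y$, and integrate. We obtain
\begin{equation}\label{Jn}
\mu_n(d\ge\kappa)\le CJ_n+o(1),\qquad J_n=\int_{\{|v|^2\ge\kappa/2\}}\Sigma_\eta(H)\,d\mu_n .
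\end{equation}

\textbf{Part 4: speed costs energy.} Consider an epoch of stage $n$ that starts with $|v|^2\ge\kappa/2$ and energy $H$. Since $\tau_n\to0$, we have $|v|^2\ge\kappa/4$ throughout the epoch. By Lemma \ref{energy}, the energy drops by at least $\ell_n=\kappa\sigma_n/8$, and $\ell_n\le\eta$.

Let $\Sigma^*$ be the Hardy--Littlewood maximal function of $\Sigma$. It lies in $L^{3/2}$, so it is locally integrable. On $[H-\ell_n,H]$ it is at least $\Sigma_\eta(H)/4$. Along any trajectory, the intervals $[H-\ell_n,H]$ coming from different such epochs have disjoint interiors and lie in $[\min f,E_0]$. Summing over the epochs of all large stages and taking expectations,
\[
\frac\kappa8\sum_n\frac{J_n}{n\log n}=\sum_nnq^n\ell_nJ_n\le4\int_{\min f}^{E_0}\Sigma^*(t)\,dt<\infty .
\]
Since $\sum1/(n\log n)$ diverges, $\liminf J_n=0$. With \eqref{Jn}, this proves \eqref{goal}. The two special cases follow from the description of floors in Section 2. \qed

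\subsection{Proof of Theorem \ref{diag}}
Lemma \ref{invariant} holds for the smaller alphabet, with the same proof. It now controls the fields $X_i=v_i\partial_{x_i}-\partial_if\,\partial_{v_i}$. Off-diagonal matrices were used only for \eqref{grad}. It suffices to replace that bound by $Cn^{-b}\eta^{-C}$ for some $b>0$, since we can then take $\eta=n^{-b'}$ with $b'>0$ small enough.

Join two distinct indices $j,l$ if $\partial_j\partial_lf\not\equiv0$. If this graph is disconnected, $f$ is a sum of coercive analytic functions of separate groups of variables, and the iteration decouples. Lemma \ref{energy} holds for each group. The conclusions of Lemma \ref{invariant} pass to the marginal of each group, and a product of floors of the summands is a floor of $f$. So we may assume that the graph is connected.

With $\chi$ as in Part 2, direct differentiation gives
\[
X_i\big[v_i|v|^{-N}\chi(x,H)\big]=\tfrac1N|v|^{2-N}\partial_i\chi+\big(v_i^2-\tfrac1N|v|^2\big)p,
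\]
where $p=|v|^{-N}\partial_i\chi+N|v|^{-N-2}\chi\,\partial_if$. The integral of the left side is controlled by \eqref{inv}. By connectedness, $v_i^2-|v|^2/N$ is a linear combination of the differences $v_j^2-v_l^2$ along edges. It remains to bound $\int(v_j^2-v_l^2)p\,d\mu_n$ for one edge.

Put $R=v_j\partial_{v_l}-v_l\partial_{v_j}$, $\psi=v_jv_lp$ and $m=\partial_j\partial_lf$. Since $p$ is radial in $v$, we have $(v_j^2-v_l^2)p=R\psi$. Also $[X_j,X_l]=-mR$. Hence, for $0<s\le1$,
\[
R\psi=-[X_j,X_l]\Big(\frac{m\psi}{m^2+s^2}\Big)+\frac{s^2}{m^2+s^2}R\psi .
\]
The function in parentheses has $\mathcal C^3$ norm at most $Cs^{-4}\eta^{-C}$. By \eqref{inv}, the first term has integral $O(n^{-1/5}s^{-4}\eta^{-C})$.

As $m$ is analytic and not identically zero, the standard sublevel estimate gives $|\{|m|<\sqrt s\}|\le Cs^\alpha$ in a fixed ball, for some $\alpha\in(0,1]$. Outside that set, $s^2/(m^2+s^2)\le s$. By the density bound, the second term has integral $O(s^\alpha\eta^{-C}\log^Nn)$. The choice $s=n^{-1/40}$ gives the required bound. \qed

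\subsection{Proof of Proposition \ref{prop}}
\textbf{Part 1.} Let $h=\sqrt\gamma$. Choose $\lambda>0$ small, and then $r>0$ small, so that
\[
\beta(\lambda+hr)\le\lambda\big(1-h(\lambda+hr)\big)
\]
and $f(x)=x^3/3$ on a neighborhood of $[0,r]$. If $0<x\le r$ and $-\lambda x\le v\le0$, then $-(\lambda+hr)x\le u\le0$. It follows that $0<x'\le x$ and $-\lambda x'\le v'\le0$. So this region is invariant, and $x^k$ decreases to a limit. Since $D\ge1-\varepsilon$, we get in turn $u^k\to0$, $v^k\to0$ and $f'(x^k)\to0$. The limit is therefore $0$.

\textbf{Part 2.} Each step multiplies the angular momentum $\mathcal J=y_1v_2-y_2v_1$ by exactly $\beta$, because $\nabla_yf$ is parallel to $y$. In the zone $|y|\le|z|\le2|y|$ we have $f\ge8|y|^4$. There
\begin{equation}\label{barrier}
H\ge\frac{\mathcal J^2}{2|y|^2}+8|y|^4\ge2|\mathcal J|^{4/3}.
\end{equation}
Suppose that, at the start of a late stage $n_1$, the state lies in a small fixed ball about $x=(1,0,0)$, $v=(0,2,0)$. Then $H<4$ and $H/\mathcal J^{4/3}<3/2$. In each stage $n\ge n_1$ we have $\mathcal J\ge1/(C\log n)$.

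While $|z|<|y|$, we have $f\ge|x|^4/4$, so $|x|\le2$. By homogeneity and \eqref{step}, one step changes $\langle x,v\rangle$ by
\[
\sqrt{\gamma_n}\,(|v|^2-4f)+O(1-\beta_n)=\sqrt{\gamma_n}\,(3|v|^2-4H)+O(1-\beta_n).
\]
Hence $\sum(3|v|^2-4H)=O(\gamma_n^{-1/2})$ over any initial part of stage $n$. Let $H_m$ be the energy after $m$ steps of that stage. The energy formula in \eqref{step} and the values \eqref{schedule} give
\[
H_m=H_0-\tfrac43(1-\beta_n)\sum_{k<m}H_k+O(nq^{-n}).
\]
By Gr\"onwall's inequality, $H_m=\beta_n^{4m/3}H_0+O(nq^{-n})$. So $H/\mathcal J^{4/3}$ changes by $O(nq^{-n}\log^2n)$ during stage $n$. For large $n_1$ it stays below $2$.

By \eqref{barrier}, the iterate cannot enter the zone. It cannot jump over the zone either, since steps have length $O(\sqrt{\gamma_n})$ while $|y|\ge\mathcal J/|v|\ge1/(C\log n)$. Thus $|z|<|y|$ forever. The total friction is infinite, so $\mathcal J\to0$, and then $H\to0$ and $x^k\to0$. The preimage of the chosen ball under the earlier steps is open and nonempty. \qed

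\subsection{Proof of Theorem \ref{volume}}
Let $p(w)$ be the probability that $\dist(x^k,B)\to0$ when the algorithm starts at $w$. Then
\begin{equation}\label{harmonic}
p=\frac1q\sum_Dp\circ\Phi_D .
\end{equation}
Conditions \eqref{regime} say that $M\gamma=o(\sigma)$, $\sigma=o(\tau^2)$ and $\tau\to0$. Let $\bar p$ be any weak-$*$ limit point of $p$ in $L^\infty(\R^{2N})$. Let $U(x,t)$ be the mean of $\bar p(x,\cdot)$ over the sphere $|v|^2=2(t-f(x))$.

We show that, almost everywhere, $U(x,t)$ equals $\pi_B$ of the well at level $t$ containing $x$. This proves the theorem, since the initial density is radial in $v$ and the limit point is arbitrary.

\textbf{Part 1: $U$ is constant across a well.} Let $\Omega=\{H\le E_0\}$, with $E_0$ arbitrary. Since $\Phi_D\Omega\subset\Omega$, equation \eqref{harmonic} and a change of variables give
\[
\frac1q\sum_D\int_\Omega(p\circ\Phi_D-p)^2=\frac1q\sum_D\int_\Omega p^2\circ\Phi_D-\int_\Omega p^2\le(\beta^{-NM}-1)|\Omega|=o(\tau^2).
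\]
Let $\psi$ have compact support and $\|\psi\|_{1,1}<\infty$. Using \eqref{epoch},
\[
o(\tau)=\int(p\circ\Phi_D-p)\psi=\int p\,\big(\beta^{-NM}\psi\circ\Phi_D^{-1}-\psi\big)=-\tau\int p\,X_D\psi+O(\tau^2).
\]
The letters span the symmetric matrices, so $\int\bar p\,X_S\psi=0$ for every symmetric $S$.

For fixed $x$, polar coordinates give $dv=|v|^{N-2}\,dH\,d\omega$, where $\omega=v/|v|$. Lemma \ref{identity} therefore says that $\nabla_xU=0$ in distributions on $\{f(x)<t\}$.

Fix a well $W$ at level $E$, and let $c=c(W)$. For almost every $t\in(c,E)$, the function $U(\cdot,t)$ equals a constant $U_W(t)$ almost everywhere on the connected set $W\cap\{f<t\}$.

\textbf{Part 2: a mean value property.} Let $\zeta$ be smooth, with $\zeta'$ compactly supported in $(c,E)$ and $\zeta(E)=0$. Put $\psi=\zeta(H)\mathbf 1_W(x)$. Its support is a compact subset of $W\times\R^N$. By \eqref{epoch},
\[
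\beta^{-NM}\psi\circ\Phi_D^{-1}-\psi=\sigma\big(N\zeta(H)+|v|^2\zeta'(H)\big)\mathbf 1_W+o(\sigma),
\]
uniformly, and both sides vanish outside a fixed bounded set. By \eqref{harmonic}, the integral of the left side against $p$, averaged over $D$, is zero. Dividing by $\sigma$ and passing to the limit,
\begin{equation}\label{mean}
\int_{W\times\R^N}\bar p\,\big(N\zeta(H)+|v|^2\zeta'(H)\big)=0 .
\end{equation}

For $t\le E$, let $\Lambda_W(t)$ be the volume of $\{x\in W,\ H<t\}$, and let $P_W(t)$ be the integral of $\bar p$ over this set. Both functions are absolutely continuous. If $\omega_N$ is the volume of the unit ball, then
\[
\Lambda_W(t)=\omega_N\int_W\big(2(t-f)\big)_+^{N/2}dx .
\]
The first term of \eqref{mean} equals $-N\int\zeta'P_W\,dt$. In polar coordinates, the second equals $N\int\zeta'U_W\Lambda_W\,dt$. Thus $P_W=U_W\Lambda_W$ almost everywhere on $(c,E)$.

By Part 1, we also have $P_W'=U_W\Lambda_W'$ there. So $(P_W/\Lambda_W)'=0$. Consequently $U_W$ is a constant, and $P_W=U_W\Lambda_W$ on all of $[c,E]$ by continuity.

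\textbf{Part 3: the recursion.} If $W$ has children $W_i$, apply this identity at level $c$ to $W$ and to each $W_i$:
\[
U_W\sum_i\Lambda_{W_i}(c)=P_W(c)=\sum_iP_{W_i}(c)=\sum_iU_{W_i}\Lambda_{W_i}(c).
\]
This is \eqref{rule}.

Now let $W$ be terminal. By Lemma \ref{energy}, a trajectory that starts in $\{x\in W,\ H<E\}$ keeps its position in a compact subset of $W$. The same lemma gives $\nabla f(x^k)\to0$, because $D\succeq(1-\varepsilon)\I$. All critical points of $W$ lie in its floor, so the trajectory approaches that floor. Hence $U_W=\pi_B(W)$.

By induction, $U_W=\pi_B(W)$ for every well. Finally, $\pi_B(W\cap\{f<t\})=\pi_B(W)$ for $c<t<E$, and every well at a noncritical level $t$ arises in this way. This identifies $U$. \qed

\subsection{Proof of Corollary \ref{rugged}}
Normalize $\min g=0$, so that $\min f\ge0$. We may assume $t\ge4\delta$, since otherwise the bound exceeds one. By Theorem \ref{volume}, it suffices to bound the probability that the descent \eqref{rule} ends at a floor with value above $t$.

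For $E>\delta$, call the well at level $E$ that contains the convex set $\{g<E-\delta\}$ the \emph{main} well. The descent starts in a main well, because $|v^0|^2>2\delta$. To end above $t$, it must leave the chain of main wells at some level $c>t$.

At such a level, the main child has weight at least $(c/4)^{N/2}|\{g<c/2\}|$. Any other child $W'$ lies in $\{c-\delta\le g<c\}$, so its weight is at most $\delta^{N/2}|W'|$. These other children are pairwise disjoint along the whole chain. By convexity, $|\{g<4s\}|\le4^N|\{g<s\}|$. Hence the levels $c\in(2^it,2^{i+1}t]$ contribute probability at most
\[
\Big(\frac{4\delta}{2^it}\Big)^{N/2}\frac{|\{g<2^{i+1}t\}|}{|\{g<2^{i-1}t\}|}\le2^{-iN/2}\Big(\frac{64\delta}t\Big)^{N/2}.
\]
Summing over $i\ge0$ proves the claim. \qed

\section{Conclusion}
With slowly vanishing friction and a slight, prescribed variation of the stepsize across directions, the heavy-ball algorithm needs no strict saddle assumption. One deterministic schedule takes almost every initial state to a floor of any coercive function with a Lipschitz gradient. With random letters and small constant friction, the floor is chosen by an explicit volume rule. Both results rest on the fact that each step contracts phase space by exactly $\beta^N$, whatever the objective. Our schedule fails when the matrices are removed. Whether some other schedule of scalar stepsizes and momenta escapes all saddles remains open.

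\end{document}
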